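\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\def\<{\langle}
\def\>{\rangle}
\def\ve{\varepsilon}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\reals{{\mathbb R}}
\def\ind{{\mathbb I}}
\def\de{{\rm d}}
\def\T{{\sf T}}
\def\cD{{\cal D}}
\def\cE{{\cal E}}
\def\cQ{{\cal Q}}
\def\cA{{\cal A}}
\def\cS{{\cal S}}
\def\fp{\widehat f}
\def\oF{\overline F}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\dist{{\sf d}}

\begin{document}

\title{Length and Time Scales in Hard-Sphere Liquids:\\
No Purely Kinetic Arrest in Equilibrium at Finite Pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dense liquid may be slow because it has developed static order, or merely
because its particles obstruct each other. We bound the second effect. We
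consider mixtures in $\reals^d$, $d\ge 2$, with spherical hard cores of
comparable sizes and a bounded, Lipschitz, finite-range pair potential,
evolving by overdamped Langevin dynamics or by Metropolis displacements. In
every Gibbs state and at every activity, the equilibrium relaxation time
$\tau$ of a local observable and its point-to-set length $\ell$ satisfy
$\log\tau\le CP\ell^{d-1}+CP^{a}\log\ell$. Here $a$ depends only on $d$, and
for dense hard spheres $P$ is comparable to the pressure. The dynamical and
static non-ergodicity parameters coincide, so that arrest without an infinite
static length is impossible. Moreover, $\tau$ is at most a
pressure-dependent power of the relaxation time of any local reversible
algorithm, including swap and grand-canonical Monte Carlo.

The main step is a static estimate. For any boundary condition, gaps smaller
than an inverse power of $P$ are rare away from the boundary.
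\end{abstract}

\section{Introduction}

There are two ways to explain why a dense liquid stops flowing. In the first,
the positions of distant particles come to determine the local arrangement,
and relaxation has to wait for a large region to rearrange. The size of this
region is the {\em point-to-set length} $\ell$, which is measured by freezing
the liquid outside a cavity \cite{BoBi,BBCGV}. In the second, many local
arrangements remain compatible with the distant particles, but the repulsive
cores block the paths between them.

Montanari and Semerjian \cite{MS} established inequalities of the form
$c\,\ell\le\tau\le\exp\{C\ell^d\}$ between $\ell$ and the relaxation time
$\tau$. These are often quoted as showing that the second mechanism alone
cannot arrest a liquid. They concern, however, discrete spins with a
{\em permissive} dynamics: every site can be reset at a rate bounded from
below, whatever its neighbors do. The case of particles in the continuum was
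left open in \cite{MS}.

Permissivity excludes the second mechanism by assumption, and it cannot simply
be dropped. There are kinetically constrained lattice models which freeze at a
non-trivial density although their equilibrium measure is a product
\cite{TBF,TB}. Hard spheres are far from permissive. They can be locally
jammed even at low density \cite{Kahle}, and the configuration space of a
frozen cavity can be disconnected. Mode-coupling theory predicts that they
arrest with no static signature \cite{BGS}. Swapping particle diameters leaves
every static length unchanged, and yet accelerates relaxation by many orders
of magnitude \cite{NBC}. In mean field theory, changing the moves shifts the
arrest density itself \cite{IZI,IZ}. Whether static lengths govern the slowing
down of liquids has therefore been disputed \cite{WC,BBBT}.

In this paper we prove that hard-core particles in dimension $d\ge2$, in
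equilibrium and moving by overdamped Langevin or Metropolis dynamics, obey
\begin{equation}
\tau\;\le\;\ell^{A}\,\exp\{CP\,\ell^{d-1}\}\,,\qquad A=CP^{a(d)}\,.
\label{eq:First}
\end{equation}
The parameter $P$ is essentially the logarithm of the activity plus the
inverse temperature. For dense hard spheres it is comparable to the pressure.
There is no restriction on its value, and the Gibbs state is arbitrary. The
exponential in (\ref{eq:First}) is the price of an interface across the
cavity. All the effects of kinetic obstruction fit in the factor $\ell^A$.
Consequently these systems lose ergodicity exactly when $\ell$ is infinite,
and no local reversible algorithm can postpone the arrest.

The proof shows that the physical motion can imitate the creation and
destruction of particles. To remove a particle, we open a hole around it by a
small strain spread over a large region. We then carry the hole through the
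liquid and leave the particle in one of many distant voids, where it is lost
among the density fluctuations. The strain must not compress pairs that almost
touch, so these pairs must not percolate. Comparison with an ideal gas gives
this only for gaps below $e^{-CP}$, which would make $\tau$ doubly exponential
in $P$. We obtain it for gaps below a power of $1/P$. The reason is entropic:
deleting a small fraction of a tight cluster lets the rest of it expand and
rattle.

Earlier rigorous work falls into three groups.
$(i)$ For potentials without a hard core, ergodicity of the Langevin dynamics
was related to extremality of the Gibbs state in \cite{AKR}, with no estimate
of time scales.
$(ii)$ Tanemura \cite{Tan1,Tan2} constructed the infinite system of Brownian
hard balls and studied its ergodicity. Osada \cite{Osada} proved that a tagged
ball has a positive diffusion constant at every activity. This is the closest
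result to ours, but it does not bear on structural relaxation, since particles
also diffuse in a crystal.
$(iii)$ Mixing time bounds for hard spheres require low activity, and mostly
use insertions and deletions; see \cite{KVZ} and references therein. We know
of no earlier bound on the structural relaxation time of hard spheres at high
density.

Several of our tools are borrowed. Displacement fields adapted to the hard
cores were used by Richthammer \cite{Rich} for a Mermin--Wagner theorem.
Sweeping an interface across a box is a standard canonical path argument
\cite{Martinelli,BKMP}. Inequalities with a small additive error are the weak
Poincar\'e inequalities of \cite{RW}. We do not follow the proof of the upper
bound in \cite{MS}, which treats the trajectory of the exterior as a
prescribed boundary condition. That trajectory depends on the interior, and we
avoid the difficulty by working with Dirichlet forms.

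Section \ref{sec:Def} contains the definitions and the main theorem. Section
\ref{sec:Alt} compares different dynamics, and Section \ref{sec:Example}
specializes to hard spheres. The lower and upper bounds are proved in Sections
\ref{sec:Lower} and \ref{sec:Upper}. The two geometric estimates on which the
upper bounds rest are proved in the Appendices.

\section{Definitions and main result}
\label{sec:Def}

\subsection{Particles with a hard core: Equilibrium distribution}

Fix $d\ge2$ and $\sigma_0\in(0,1]$. A {\em particle} is a pair $p=(x,\alpha)$
of a position $x\in\reals^d$ and a species $\alpha$. Species range over a
standard Borel space with a finite measure $\zeta$, the activity, of total
mass $z$. We write $\de p=\de x\,\zeta(\de\alpha)$ and $p^v=(x+v,\alpha)$. The
{\em gap} between $(x,\alpha)$ and $(x',\alpha')$ is
\[
|x-x'|-\sigma(\alpha,\alpha')\,,
\]
where $\sigma$ is symmetric and measurable, with values in $[\sigma_0,1]$. A
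configuration $\omega$ is a set of particles. It is {\em admissible} if all
its gaps are positive. We write $\omega_V$ for its part in $V\subset\reals^d$,
$\omega+p$ for $\omega\cup\{p\}$, and $\ind_p(\omega)$ for the indicator that
$\omega+p$ is admissible.

The particles also interact through a symmetric pair potential, measured in
units of the temperature. It vanishes at distances $\ge1$, is bounded by
$\beta$ in absolute value, and is $\beta$-Lipschitz in each position. Hard
spheres correspond to $\beta=0$. We set
\[
P=\beta+\log(e+z)\,.
\]

For bounded $V$, let $\lambda_V=\sum_{N\ge0}\de p_1\cdots\de p_N/N!$, with all
positions in $V$. A {\em Gibbs measure} $\mu$ is a law on admissible
configurations under which $\omega_V$, given $\omega_{V^c}=\psi$, has the
distribution
\[
\mu_V^\psi(\de\omega)=\frac1{Z_V^\psi}\,
\ind(\omega\cup\psi\mbox{ admissible})\,e^{-H(\omega\cup\psi)}\,
\lambda_V(\de\omega)\,.
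\]
Here $H$ is the energy of the pairs with at least one particle in $V$.
Throughout, $\mu$ is any Gibbs measure and $\<\,\cdot\,\>$ is its expectation.

Constants $C,c>0$ depend only on $d$, $\sigma_0$ and the parameters
$\kappa,\rho,\nu$ of the dynamics introduced below. The letter $A$ stands for
a quantity of the form $CP^{a}$, with $a$ depending only on $d$. All of these
may change from line to line.

We shall use three elementary facts. First, a unit cube holds at most $C$
particles. Adding, deleting or moving a particle therefore changes the energy
by at most $CP$. Second, for $\Psi\ge0$,
\begin{equation}
\int\lambda_V(\de\omega)\sum_{\xi\subseteq\omega}\Psi(\xi,\omega\setminus\xi)
=\int\!\!\int\Psi(\xi,\chi)\,\lambda_V(\de\xi)\,\lambda_V(\de\chi)\,.
\label{eq:Split}
\end{equation}
Third, as a consequence, the two quantities
\begin{equation}
\Big\<\sum_{p\in\omega}\Psi(p,\omega\setminus p)\Big\>
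\qquad\mbox{and}\qquad
\int\big\<\ind_p(\omega)\,\Psi(p,\omega)\big\>\,\de p
\label{eq:GNZ}
\end{equation}
agree up to a factor $e^{\pm CP}$, and likewise under $\mu_V^\psi$. In
particular the one- and two-particle densities of $\mu$ with respect to
$\de p$ are at most $e^{CP}$.

\subsection{Langevin and Monte Carlo dynamics}
\label{sec:Dyn}

Let $\Lambda_r=[-r,r)^d$ for integer $r$. We first define each dynamics in
$\Lambda_R$, with the exterior frozen.

\begin{itemize}
\item {\em Langevin dynamics.} The particles in $\Lambda_R$ diffuse in the
potential $H$, with reflection at contact and at the walls. Precisely, we take
the Dirichlet form
$\cE^R(F)=\<\sum_{p\in\omega_{\Lambda_R}}|\nabla_pF|^2\>$ on the functions
that are of Sobolev class $H^1$ in the admissible positions of these
particles.

\item {\em Local rules.} Fix an integer $\rho\ge1$ and a rate $\nu>0$. For
each $i\in{\mathbb Z}^d$ let $K_i$ be a Markov kernel, reversible for $\mu$,
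that reads and modifies only the content of $i+\Lambda_\rho$. Each $K_i$ with
$i+\Lambda_\rho\subseteq\Lambda_R$ is applied at rate $\nu$.

\item {\em Metropolis dynamics.} Fix $\kappa\in(0,1]$. At rate one, each
particle proposes a displacement, uniform in the ball of radius $\kappa$. If
the result is admissible, it is accepted with probability
$\min(1,e^{-\Delta H})$. This is a local rule: assign each move to the unit
cube containing its midpoint.
\end{itemize}

In every case the Dirichlet forms $\cE^R$ increase with $R$, and they stay
bounded on a dense set of local functions. By the monotone convergence theorem
for closed forms \cite{Simon}, the semigroups $\T^R_t$ converge strongly in
$L^2(\mu)$ to a symmetric Markov semigroup $\T_t$ with form
$\cE=\sup_R\cE^R$. This is the infinite volume dynamics.

We call the Langevin and Metropolis dynamics {\em physical}. We need only one
property of them. A {\em hop} moves a single particle $p$ to $p^v$, where
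$|v|\le\kappa$ (for Langevin dynamics put $\kappa=1$). It is {\em legal} if
the configuration stays admissible along the whole segment. Let
\[
\Gamma F(\omega)=\sum_{p\in\omega}\int_{|v|\le\kappa}\ind(\mbox{legal})\,
\big[F(\omega\setminus p+p^v)-F(\omega)\big]^2\,\de v\,,\qquad
\cD(F)=\<\Gamma F\>\,.
\]
Then $\cD\le e^{CP}\cE$. For Metropolis dynamics this holds because a legal
hop is accepted with probability at least $e^{-CP}$. For Langevin dynamics,
write the difference as the integral of $v\cdot\nabla_pF$ along the segment,
apply Cauchy--Schwarz, and shift the position of $p$. The spectral theorem now
gives
\begin{equation}
\cD(\T_tf)\le e^{CP}/t\qquad\mbox{whenever }|f|\le1\,.\label{eq:Energy}
\end{equation}

\subsection{The two scales and the main inequality}

An {\em observable} is a measurable function $f$ of $\omega_{\Lambda_{r_0}}$,
for some $r_0\ge2$, with $|f|\le1$. For $r\ge r_0$ let
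$\fp_r=\<f\,|\,\omega_{\Lambda_r^c}\>$. The point-to-set and time correlation
functions are
\[
G_f(r)=\<f\fp_r\>-\<f\>^2=\Var(\fp_r)\,,\qquad
C_f(t)=\<f\,\T_tf\>-\<f\>^2\,.
\]
The first is the analogue of $G^{(3)}$ in \cite{MS}. Both are non-negative and
non-increasing. We define, with values that may be infinite,
\[
\ell_f(\ve)=\inf\{r\ge r_0:\,G_f(r)\le\ve\}\,,\qquad
\tau_f(\ve)=\inf\{t\ge0:\,C_f(t)\le\ve\}\,.
\]

\begin{thm}\label{thm:Main}
Let $d\ge2$, let $\mu$ be any Gibbs measure of the model above, and consider
either physical dynamics. For every observable $f$, every $r\ge r_0$ and every
$\ve\in(0,1/2]$,
\begin{equation}
C_f(t)\le G_f(r)+\ve\qquad\mbox{for all }\;
t\ge(r/\ve)^A\exp\{CPr^{d-1}\}\,.\label{eq:Main}
\end{equation}
In particular, with $\ell=\ell_f(\ve/2)$,
\[
\tau_f(\ve)\le(\ell/\ve)^A\exp\{CP\ell^{d-1}\}\,.
\]
For Metropolis dynamics, and for every other local rule, one also has the
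lower bound $\tau_f(\ve)\ge c\,\ell_f(2\ve)-r_0-\log(1/\ve)$.
\end{thm}

\begin{coro}\label{coro:Plateau}
For either physical dynamics and every observable,
\[
\lim_{t\to\infty}C_f(t)=\lim_{r\to\infty}G_f(r)\,.
\]
The dynamics is mixing in time if and only if $\mu$ is an extremal Gibbs
measure.
\end{coro}

The polynomial dependence of $A$ on $P$ comes from the following static
estimate, proved in Appendix \ref{app:Gaps}. It says that no boundary
condition can jam the middle of a grand-canonical cavity whose side is a large
multiple of $P^2$.

\begin{propo}\label{propo:Gaps}
There are constants $C_0,C$ with the following property. Let $L\ge C_0P^2$ be
an integer and $\eta=L^{-(2d+1)(3d+4)}$. Let $B\subset V$ be concentric cubes
of sides $L$ and $(4d+9)L$. Then, for every admissible $\psi$ outside $V$,
\[
\mu_V^\psi\{\mbox{some particle in $B$ has a gap }\le\eta\}\le C/L\,.
\]
\end{propo}

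\subsection{Limitations and open problems}

The exponent $a(d)$ given by the proof is of order $d^3$, so the bound is not
numerically useful. It would be interesting to know whether $A$ can be taken
linear in $P$, as free volume arguments suggest. For Langevin dynamics we
prove no quantitative lower bound, only the qualitative one contained in
Corollary \ref{coro:Plateau}.

The theorem does not say whether $\ell$ ever diverges, nor whether the order
it detects is amorphous or crystalline. It concerns Gibbs measures, and does
not cover a liquid that is only metastable. Finally, we use both the spherical
shape of the cores and the stochastic nature of the motion. Anisotropic
particles and Newtonian dynamics are outside its scope.

\section{Alternative cavities and alternative dynamics}
\label{sec:Alt}

In simulations, the number and the species of the particles in the cavity are
usually frozen together with the exterior. Conditioning on more information
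can only increase the variance of the conditional expectation. The upper bound
of Theorem \ref{thm:Main} therefore holds for this canonical length as well.

Changing the dynamics is a more serious matter. Local rules include swaps of
nearby particles, changes of diameter, insertions and deletions, and heat bath
resampling of a box of fixed size. They need not conserve anything, and they
may pass particles through each other. Nevertheless they gain at most a power.

\begin{thm}\label{thm:Swap}
In the setting of Theorem \ref{thm:Main}, let $\tau_f$ refer to a physical
dynamics and $\tau_f^{\rm loc}$ to any local rule for the same $\mu$. Then
\[
\tau_f(\ve)\le\Big(\frac{r_0+\tau_f^{\rm loc}(\ve/2)}{\ve}\Big)^{A}\,.
\]
The constant in $A$ depends on the rule only through its range and its rate.
\end{thm}

\section{An example: hard spheres at high pressure}
\label{sec:Example}

Take $\beta=0$, with any distribution of diameters in $[\sigma_0,1]$. The
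pressure in units of the temperature is
$\Pi=\lim_R|\Lambda_R|^{-1}\log Z^{\emptyset}_{\Lambda_R}$. Cells of diameter
less than $\sigma_0$ hold at most one particle each, while well separated unit
cubes can be occupied independently. Hence
\[
c\log(1+z)\le\Pi\le C\log(1+z)\,,
\]
and $P$ is comparable to $1+\Pi$. We record three consequences, for fixed $f$
and $\ve$.

{\em Growth of the length.} By Theorem \ref{thm:Main},
$\log\tau\le A\log(\ell/\ve)+CP\ell^{d-1}$. Once $\log\tau$ exceeds a fixed
polynomial in the pressure, it follows that
\[
\ell\ge c\,\Big(\frac{\log\tau}{1+\Pi}\Big)^{1/(d-1)}\,.
\]
For instance, a Vogel--Fulcher law $\log\tau\sim(\Pi_0-\Pi)^{-1}$ in three
dimensions forces $\ell\ge c\,(\Pi_0-\Pi)^{-1/2}$, with $c$ depending on the
parameters of the law. A power law divergence of $\tau$ at finite pressure
with $\ell$ bounded is excluded.

{\em Swap dynamics.} Suppose that the physical relaxation time
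$\tau_f(\ve)$ diverges as $\Pi\to\Pi_0<\infty$. By Theorem \ref{thm:Swap},
$\tau^{\rm loc}_f(\ve/2)$ then diverges at least as a power of it, for every
local swap algorithm. The shift of the arrest point found in mean field theory
cannot survive as a shift of a true transition in finite dimension.

{\em Lifetime of a cage.} Give each particle an independent fair sign, which
we regard as part of its species. Let $f$ be the sum of the signs in
$\Lambda_2$, divided by a constant so that $|f|\le1$. Then $C_f(t)$ is the
self part of the overlap: up to a constant, it counts the particles that are
in $\Lambda_2$ at both times $0$ and $t$. Since $\fp_2=0$, we get
$\tau_f(\ve)\le(2/\ve)^A$. Particles thus leave their cages within a time
$\exp\{C(1+\Pi)^a\}$ in every Gibbs state, ordered or not. This is a
quantitative counterpart of \cite{Osada}.

\section{Proof of the lower bound in Theorem \ref{thm:Main}}
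\label{sec:Lower}

For any of our dynamics, $\T^r_t$ is a non-negative self-adjoint operator that
fixes the functions of $\omega_{\Lambda_r^c}$. Writing $f=\fp_r+(f-\fp_r)$ we
obtain
\begin{equation}
G_f(r)\le\Cov(f,\T_t^rf)\,.\label{eq:Frozen}
\end{equation}
Letting $r\to\infty$ gives $C_f(t)\ge\lim_rG_f(r)$, which is one half of
Corollary \ref{coro:Plateau}.

For a local rule we continue by disagreement percolation, as in
\cite{BKMP,MS}. Run the dynamics in $\Lambda_r$ and in $\Lambda_R$, $R>r$,
with the same initial state, clocks and random choices. Suppose that they
differ in $\Lambda_{r_0}$ at time $t$. Then there are
$k=\lfloor(r-r_0)/2\rho\rfloor$ updates, at increasing times before $t$, whose
cubes overlap consecutively and the last of which meets $\Lambda_{r_0}$. The
expected number of such chains is at most $(Cr_0)^d(Ct)^k/k!$. Hence
\begin{equation}
\|\T_tf-\T_t^rf\|_\infty\le\ve\qquad\mbox{for }\;
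r\ge C\big(r_0+t+\log(1/\ve)\big)\,.\label{eq:Cone}
\end{equation}
For such $r$, Eq.~(\ref{eq:Frozen}) gives $G_f(r)\le C_f(t)+\ve$. Taking
$t=\tau_f(\ve)$ proves the lower bound. \qed

\section{Proof of the upper bounds}
\label{sec:Upper}

We shall apply our estimates to configurations glued together from two
equilibrium samples. Call a random admissible configuration $\xi$ a
{\em patchwork of weight $W$} if
\begin{itemize}
\item its law is at most $W\mu$;
\item it can be coupled with $\omega$ and $\omega'$, each of law $\mu$, so
that $\xi\subseteq\omega\cup\omega'$ and any two particles of $\xi$ at
distance $\le2$ lie both in $\omega$ or both in $\omega'$.
\end{itemize}
The first lemma says that legal hops can carry a particle over any distance at
polynomial cost. It is proved in Appendix \ref{app:Transport}.

\begin{lemma}\label{lemma:Transport}
Let $\xi$ be a patchwork of weight $W$, $Q$ a unit cube, $v\in\reals^d$,
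$D=|v|+2$ and $\delta\in(0,1/2]$. If $|F|\le1$, then
\[
\E\int_Q\ind_p(\xi)\,\ind_{p^v}(\xi)\,
\big[F(\xi+p)-F(\xi+p^v)\big]^2\,\de p\;\le\;W(D/\delta)^A\,\cD(F)+\delta\,.
\]
\end{lemma}

The second lemma replaces a spectral gap estimate for the cavity, which is not
available here. Write
$\Var_V(F)=\<(F-\<F|\omega_{V^c}\>)^2\>$.

\begin{lemma}\label{lemma:Cavity}
For $r\ge2$ and $\delta\in(0,1/2]$ there is a bounded set $\cQ$, at distance
more than $2$ from $\Lambda_r$, with the following property. Let $|F|\le1$ and
$\oF=\<F|\omega_{\cQ^c}\>$. For every cube $V=i+\Lambda_s\subseteq\Lambda_r$
with $i\in{\mathbb Z}^d$,
\[
\Var_V(\oF)\le(r/\delta)^A\exp\{CPs^{d-1}\}\,\cD(F)+\delta\,.
\]
\end{lemma}

\begin{proof}
Let $\cQ$ be the union of the cubes $Q_1,\dots,Q_M$ of side $5$ centered at
$(r+10j,0,\dots,0)$. The number $M$ is chosen at the end. Conditional
expectations are defined pointwise, through the kernels $\mu_\cQ^\psi$.

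{\em Step 1: sweeping an empty wall across $V$.} Subdivide the unit cubes of
$V$ into equal cubic cells of diameter less than $\sigma_0$. Each cell holds
at most one particle. Number the cells $1,\dots,N$ lexicographically. There is
an integer $b\le Cs^{d-1}$ such that cells whose numbers differ by more than
$b$ are at distance more than $2$.

Draw $\omega$ from $\mu$, and obtain $\omega'$ by resampling it in $V$. For
$k'-k\in\{b,b+1\}$, let $\xi_{k,k'}$ agree with $\omega'$ in the cells $\le k$,
be empty in the cells of $(k,k']$, and agree with $\omega$ everywhere else.
The sequence
\[
\omega=\xi_{-b,0},\;\;\xi_{-b,1},\;\;\xi_{-b+1,1},\;\;\xi_{-b+1,2},\;\dots,\;
\xi_{N,N+b}=\omega'
\]
has at most $Cr^d$ steps, each of which deletes or adds at most one particle.

Each $\xi_{k,k'}$ is a patchwork of weight $W=e^{CPb}$. Only the weight needs
checking. Condition on $\omega_{V^c}$, and let $Z$, $Z_-$, $Z_+$ be the
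partition functions of $V$, of the cells $\le k$, and of the cells $>k'$. In
the last two the rest of $V$ is empty. The two sides do not interact, so
$Z\ge Z_-Z_+$. Summing over the contents of the wall costs a factor at most
$e^{CPb}$. The two sides $\chi_\pm$ of $\xi_{k,k'}$ are therefore independent,
with densities at most $e^{CPb}e^{-H(\chi_\pm)}Z_\mp/Z$. The product of these
is at most $e^{CPb}e^{-H(\chi_-\cup\chi_+)}/Z$, as required.

In each step, one configuration is some $\xi=\xi_{k,k+b+1}$. The other is
obtained from it by adding the particle, if any, that $\omega$ has in the cell
$k+b+1$, or the one that $\omega'$ has in the cell $k+1$. Consider the first
case, the second being symmetric. The configuration $\xi$ does not depend on
the content of that cell, and for $p$ in the cell
$\ind_p(\omega)\le\ind_p(\xi)$. Apply (\ref{eq:GNZ}) to $\omega_V$,
conditionally on $\omega'$. Since
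$2\Var_V(\oF)=\E[\oF(\omega)-\oF(\omega')]^2$, Cauchy--Schwarz yields
\begin{equation}
\Var_V(\oF)\le e^{CP}r^{2d}\,\max_{\xi,Q}\;
\E\int_Q\ind_p(\xi)\big[\oF(\xi+p)-\oF(\xi)\big]^2\de p\,,\label{eq:Sweep}
\end{equation}
where $Q$ ranges over the unit cubes of $V$.

{\em Step 2: hiding the extra particle.} Fix $\xi$ and $Q$, and let
$\psi=\xi_{\cQ^c}$. The construction of $\xi$ involves only the particles
within distance $1$ of $V$. Hence, given $\psi$, the contents of the $Q_j$ are
independent with laws $\mu_{Q_j}^\psi$. These laws are unchanged by adding a
particle in $Q$.

Let $\oF_j(\psi,\chi)$ be the conditional expectation of $F$ given also that
$Q_j$ contains $\chi$. By independence, the functions $\oF_j-\oF$ are
conditionally orthogonal projections of $F-\oF$, so their squared norms add up
to at most $1$. Let $v_j$ be the translation taking $Q$ to the central unit
cube of $Q_j$. The law $\mu_{Q_j}^\psi$ gives mass at least $e^{-CP}$ to the
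empty configuration. It has density at least $e^{-CP}$ on single particles in
the central cube. Thus, for every $\psi$,
\begin{equation}
\sum_{j=1}^M\Big\{\big[\oF_j(\psi,\emptyset)-\oF(\psi)\big]^2+
\int_Q\big[\oF_j(\psi,p^{v_j})-\oF(\psi)\big]^2\de p\Big\}\le e^{CP}\,.
\label{eq:Bessel}
\end{equation}
For each $j$ we decompose
\begin{align*}
\oF(\psi+p)-\oF(\psi)=\;&\big[\oF(\psi+p)-\oF_j(\psi+p,\emptyset)\big]
+\big[\oF_j(\psi,p^{v_j})-\oF(\psi)\big]\\
&+\big[\oF_j(\psi+p,\emptyset)-\oF_j(\psi,p^{v_j})\big]\,.
\end{align*}
Square this, integrate as in (\ref{eq:Sweep}), and average over $j$. The first
two brackets contribute at most $e^{CP}/M$, by (\ref{eq:Bessel}) applied to
$\psi+p$ and to $\psi$. The third is the expectation of
$F(\xi+p)-F(\xi+p^{v_j})$, given $\psi$ and given that $Q_j$ is empty. The
latter event has conditional probability at least $e^{-CP}$, and it implies
$\ind_{p^{v_j}}(\xi)=1$. Jensen's inequality and Lemma \ref{lemma:Transport},
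with error $1/M$ and $D\le C(r+M)$, now give
\[
\Var_V(\oF)\le e^{CP}r^{2d}\Big\{\frac1M+W\big(CM(r+M)\big)^A\cD(F)\Big\}\,.
\]
It remains to take $M=\lceil e^{CP}r^{2d}/\delta\rceil$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:Main}]
Let $F=\T_tf$. Then $|F|\le1$ and $\Var(F)=C_f(2t)\le C_f(t)$. For any $g$
with $\<g\>=\<f\>$ we have $2\Cov(g,F)\le\Var(g)+C_f(t)$, and therefore
\begin{equation}
C_f(t)\le\Var(g)+2\,|\<(f-g)F\>|\,.\label{eq:Basic}
\end{equation}
Take $g=\fp_r$, and apply Lemma \ref{lemma:Cavity} with $V=\Lambda_r$ and
$\delta=\ve^2/8$. Since $f-\fp_r$ does not depend on $\omega_\cQ$,
\[
|\<(f-\fp_r)F\>|=|\<(f-\fp_r)\oF\>|
=\big|\big\<f\,(\oF-\<\oF|\omega_{\Lambda_r^c}\>)\big\>\big|
\le\Var_{\Lambda_r}(\oF)^{1/2}\,.
\]
By (\ref{eq:Energy}), the right hand side is at most $\ve/2$ for $t$ as in
(\ref{eq:Main}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:Plateau}]
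The equality follows from (\ref{eq:Main}) and Section \ref{sec:Lower}. By
backward martingale convergence, $\lim_rG_f(r)$ is the variance of the
conditional expectation of $f$ given the tail $\sigma$-field. Observables span
a dense subspace of $L^2(\mu)$, and a Gibbs measure is extremal exactly when
its tail is trivial \cite{Georgii}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Swap}]
We may assume that $u=\tau_f^{\rm loc}(\ve/2)$ is finite. Let
$r=\lceil C(r_0+u+\log(1/\ve))\rceil$, and let ${\sf S}_u$ and $\cE'$ be the
semigroup and the Dirichlet form of the local rule in $\Lambda_r$. Use
(\ref{eq:Basic}) with $g={\sf S}_uf$, which is a function of
$\omega_{\Lambda_r}$. By (\ref{eq:Cone}), for $C$ large,
$\Var(g)\le\Cov(f,{\sf S}_uf)\le3\ve/4$.

The spectral theorem and the inequality $(1-e^{-x})^2\le x$ give
\[
\<(f-g)F\>^2=\big\<f\,(1-{\sf S}_u)\oF\big\>^2\le u\,\cE'(\oF)
\le2\nu u\sum_{i:\;i+\Lambda_\rho\subseteq\Lambda_r}
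\Var_{i+\Lambda_\rho}(\oF)\,.
\]
The last step holds because $K_i$ is a self-adjoint contraction that fixes the
functions of the exterior of its cube. Apply Lemma \ref{lemma:Cavity} with
$s=\rho$ and $\delta=c\,\ve^2r^{-d-1}$, and then (\ref{eq:Energy}). The right
hand side is at most $(\ve/8)^2$ once $t\ge(r/\ve)^A$. Then $C_f(t)\le\ve$,
and the theorem follows on enlarging $A$.
\end{proof}

\appendix

\section{Proof of Proposition \ref{propo:Gaps}}
\label{app:Gaps}

Constants $C$ in this appendix do not depend on $C_0$, which is taken large.
Fix a unit cube $Q\subset B$ and put the origin at its center. It suffices to
bound by $CL^{-d-1}$ the probability that some $p_0\in\omega_Q$ has a gap
$\le\eta$. With $J=2d+1$, define the scales
\[
\delta_j=L^{-(J-j)(3d+4)}\,,\qquad s_j=L^{2d+1}\delta_j\,,\qquad
w_j=L^2s_j=L^{-d-1}\delta_{j+1}\,.
\]
Thus $\delta_0=\eta$ and $\delta_J=1$. The {\em $\theta$-graph} of a
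configuration joins the pairs with gap at most $\theta$. For $\theta\le1$ its
edges have length at most $2$.

{\em Step 1: cutting out a cluster.} Suppose that $p_0$ exists. Let $K_j$ be
its component in the $\delta_j$-graph restricted to the ball of radius
$(j+1)L$. Then $2\le|K_0|\le\dots\le|K_J|\le CL^d$. Since $J/2>d$, there is
$j<J$ with
\[
|K_{j+1}|\le\sqrt L\,|K_j|\,.
\]
Fix such a $j$ and write $n=|K_j|$, $s=s_j$, $w=w_j$.

The ball of radius $(J+1)L$ contains at most $CL^d$ pairs with gap $\le1$. So
there is a threshold $\theta=3iw$, with $i$ an integer between $1$ and $CL^d$,
such that none of their gaps lies in $[\theta-w,\theta+w]$. Note that
$\delta_j<\theta-w$ and $\theta+w\le\delta_{j+1}$.

Between the radii $(j+1)L$ and $(j+2)L$ there are $\lfloor L/3\rfloor$
disjoint shells of thickness $3$. One of them contains at most
$4|K_{j+1}|/L\le4n/\sqrt L$ particles of $K_{j+1}$. Call the set of these
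particles $\gamma$. Let $\xi$ be the component of $p_0$ in the $\theta$-graph
of $\omega\setminus\gamma$, and let $\chi=\omega\setminus(\gamma\cup\xi)$. A
path of the $\theta$-graph starting at $p_0$ cannot jump over the shell, and
its first particle in the shell would belong to $\gamma$. Hence $\xi$ is
enclosed by the shell, and it contains $K_j$.

The pair $(\xi,\chi)$ therefore belongs to the set $\cS=\cS_{j,\theta,n}$
defined by the following conditions. The fixed exterior $\psi$ is understood
to be present.
\begin{itemize}
\item[(a)] $\xi\cup\chi$ is admissible, and $\xi$ lies in the ball of radius
$(J+1)L$.
\item[(b)] $\xi$ is connected in the $(\theta-w)$-graph, and all gaps between
$\xi$ and $\chi$ exceed $\theta+w$.
\item[(c)] The $\delta_j$-graph of $\xi$ contains a tree with $n$ vertices,
one of them in $Q$.
\end{itemize}
Let $\pi_{j,\theta,n}$ be the probability that $\omega$ splits into
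$\gamma,\xi,\chi$ with $|\gamma|\le4n/\sqrt L$ and $(\xi,\chi)\in\cS$. Use
(\ref{eq:Split}) and integrate over $\gamma$. This produces a factor at most
\[
\sum_{k\le4n/\sqrt L}\frac{(e^{CP}|V|)^k}{k!}\le
\exp\Big\{1+\frac{Cn(P+\log L)}{\sqrt L}\Big\}\le e^{n+1}\,.
\]
This is the step that needs $L\ge C_0P^2$. Writing $Z=Z_V^\psi$, we obtain
\begin{equation}
\pi_{j,\theta,n}\le\frac{e^{n+1}}Z\int\!\!\int_{\cS}e^{-H(\xi\cup\chi)}\,
\lambda_V(\de\xi)\,\lambda_V(\de\chi)\,.\label{eq:Cut}
\end{equation}

{\em Step 2: letting the cluster expand.} Move each particle of $\xi$ from
$x_k$ to
\[
x_k'=(1+s)(x_k+v_k)\,,
\]
where the $v_k$ are independent and uniform in the ball of radius
$\sigma_0s/5$. Call the result $\xi'$. It is admissible, because
$(1+s)(\sigma-2\sigma_0s/5)>\sigma$ for $\sigma\ge\sigma_0$ and $s\le1$. Each
particle moves by at most $CLs<w/2$. By (b), the pair $(\xi',\chi)$ lies in
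the set $\cS'$ defined as follows: $\xi'\cup\chi$ is admissible, and $\xi'$ is
a component of its $\theta$-graph with a particle within distance $1$ of $Q$.
The energy changes by at most $C\beta L^dw\le C\beta/L\le1$.

Insert the average over the $v_k$ in (\ref{eq:Cut}), and change variables from
$x_k$ to $x'_k$ at fixed $v_k$. Since $\de x_k\le\de x'_k$,
\[
\pi_{j,\theta,n}\le\frac{e^{n+2}}Z\int\!\!\int_{\cS'}q(\xi')\,
e^{-H(\xi'\cup\chi)}\,\lambda_V(\de\xi')\,\lambda_V(\de\chi)\,.
\]
Here $q(\xi')$ is the probability that the positions $x_k=x_k'/(1+s)-v_k$ are
admissible, lie in the ball of radius $(J+1)L$, and satisfy (c).

A tree as in (c) is a subtree of the graph joining the particles of $\xi'$ at
distance $\le3$, and it is rooted within distance $1$ of $Q$. This graph has
bounded degree, so there are at most $C^n$ candidate trees. For a given tree,
reveal the $v_k$ from the root outwards. Each new $x_k$ is uniform in a ball
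of radius $\sigma_0s/5$. It has to fall in a spherical shell around its
parent, of radius at least $\sigma_0$ and thickness $\delta_j$. This has
probability at most $C\delta_j/s$. Hence
\[
q(\xi')\le C^n\,L^{-(2d+1)(n-1)}\,.
\]
An admissible configuration has at most $C$ splittings in $\cS'$. By
(\ref{eq:Split}), the remaining integral is thus at most $CZ$. Summing over
$j<J$, over the $CL^d$ values of $\theta$ and over $n\ge2$ gives
\[
\sum_{j,\theta,n}\pi_{j,\theta,n}\le CL^d\sum_{n\ge2}C^nL^{-(2d+1)(n-1)}
\le CL^{-d-1}\,.
\]
This proves the proposition. \qed

\section{Proof of Lemma \ref{lemma:Transport}}
\label{app:Transport}

Take $L=\lceil C_1P^2\rceil$ with $C_1$ large, and $\eta$ as in Proposition
\ref{propo:Gaps}. Put $m=1/\eta$. Both $L$ and $m$ are at most $A$.

\subsection{The region that has to move}

Tile $\reals^d$ by half-open {\em blocks} of side $L$. Two blocks are adjacent
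if their closures meet. A block is {\em tight} for a configuration if it
contains a particle with a gap $\le\eta$. It is {\em stiff} if it is equal or
adjacent to a block that is tight for $\xi$.

Any $k$ given blocks are all stiff with probability at most $(C/L)^{k/C}$,
where $C$ does not depend on $C_1$. To see this, keep $k'\ge k/C$ of them at
mutual distances at least $(4d+14)L$. Each is equal or adjacent to a block
that is tight for $\omega$ or for $\omega'$, by the definition of a patchwork.
There are $(2\cdot3^d)^{k'}$ ways to choose these blocks and configurations.
For each choice, at least half of the conditions concern the same
configuration. Proposition \ref{propo:Gaps}, applied to one block at a time,
bounds their joint probability by $(C/L)^{k'/2}$.

For $y\in\reals^d$, let $S_y$ be the union of the blocks that can be reached
from the block of $y$ by a path of adjacent blocks, at most $m$ of which are
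not stiff. Its volume satisfies
\begin{equation}
\prob\big\{|S_y|>k(4mL)^d\big\}\le e^{-k}\qquad\mbox{for integer }k\ge1\,.
\label{eq:Tail}
\end{equation}
Indeed, grow a connected set $T$ of blocks, starting from the block of $y$.
Suppose that some block of $S_y$ is at graph distance at least $2m$ from $T$.
Take a self-avoiding path to it as in the definition of $S_y$, and add to $T$
the part of this path after its last visit to $T$. This part has at least $2m$
blocks, so at least half of them are stiff. The procedure can stop only when
$|S_y|\le\#T\,(4mL)^d$. On the event in (\ref{eq:Tail}) it therefore produces
a connected set of $l>k$ blocks, containing the block of $y$, of which at
least $(l-1)/2$ are stiff. The probability of this is at most
$\sum_{l>k}C^l(C/L)^{(l-1)/C}$, which is less than $e^{-k}$ for $C_1$ large.
From now on $C_1$ is fixed.

\subsection{Opening a hole}

Let $\dist(x,y)$ be the infimal cost of a finite chain of points from $y$ to
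$x$. A step costs its Euclidean length, except that steps within the closure
of one stiff block are free. This is a pseudo-metric, bounded by $|x-y|$. It
vanishes on every pair of $\xi$ with gap $\le\eta$. For $s\in[0,1]$ and
$x\neq y$ define
\[
\phi_y(x)=\Big(2-\frac\eta4\,\dist(x,y)\Big)_+\,,\qquad
\Phi_{y,s}(x)=x+s\,\phi_y(x)\,\frac{x-y}{|x-y|}\,.
\]
The map $\Phi=\Phi_{y,s}$ acts on configurations by moving each particle. It
has the following properties.

\smallskip
{\em (P1) It is local.} Consider a chain of cost less than $8/\eta$. List the
block of $y$, the stiff blocks in which free steps are taken, and the block of
$x$. Two consecutive blocks of this list, separated by a cost $l$, can be
joined through at most $l/L$ others. This gives a path with at most
$2+8/(\eta L)\le m$ blocks that are not stiff. Hence $\phi_y$ vanishes outside
$S_y$. It is determined by $y$, by $S_y$ and by the list of stiff blocks in
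$S_y$. When $|S_y|\le n$, these data take at most $C^n$ values for given $y$.

\smallskip
{\em (P2) No gap of $\xi$ shrinks by more than half.} The field
$(x-y)/|x-y|$ is the gradient of a convex function. Displacing two points by
the same non-negative multiple of it cannot bring them closer. Therefore
\begin{equation}
|\Phi(x)-\Phi(x')|\ge|x-x'|-|\phi_y(x)-\phi_y(x')|
\ge|x-x'|-\frac\eta4\,\dist(x,x')\,.\label{eq:Expand}
\end{equation}
A gap $g\le\eta$ does not decrease. A gap $g>\eta$ decreases by at most
$\eta(1+g)/4\le g/2$.

\smallskip
{\em (P3) It opens a hole.} Distances to $y$ do not decrease, and
$|\Phi_{y,1}(x)-y|\ge2$.

\smallskip
{\em (P4) It has bounded cost.} Fix the data in (P1), with $|S_y|\le n$. Then
$\Phi$ is a deterministic map. By (\ref{eq:Expand}) it is injective, with a
$2$-Lipschitz inverse. It is the identity outside $S_y$, and so it maps $S_y$
into itself. The image of Lebesgue measure under $\Phi$ has density at most
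$2^d$, and at most $Cn$ particles move. Conditioning on the exterior of $S_y$,
we get for $\Psi\ge0$
\[
\big\<\ind(\Phi\omega\mbox{ admissible})\,\Psi(\Phi\omega)\big\>
\le e^{CPn}\<\Psi\>\,.
\]

\subsection{Carrying the particle}

Let $p=(x,\alpha)$ with $x\in Q$. We open a hole, move it, and close it. For
$t\in[0,3]$ put
\[
(y_t,s_t)=\begin{cases}
(x,\,t)&0\le t\le1\,,\\
(x+(t-1)v,\,1)&1\le t\le2\,,\\
(x+v,\,3-t)&2\le t\le3\,,
\end{cases}
\qquad X_t=\Phi_{y_t,s_t}\,\xi+(y_t,\alpha)\,.
\]
Then $X_0=\xi+p$ and $X_3=\xi+p^v$. Let $I$ be the segment from $x$ to $x+v$,
and let $n=k(4mL)^d$. Let $\cA$ be the event that $X_0$ and $X_3$ are
admissible and that
\begin{itemize}
\item $|S_y|\le n$ for all $y\in I$;
\item no particle of $\xi$ is centered within distance $\gamma$ of $I$;
\item in $X_0$ and in $X_3$, all the gaps of the particles within distance $n$
of $I$ exceed $\gamma$.
\end{itemize}
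The first condition fails with probability at most $CDe^{-k}$, by
(\ref{eq:Tail}). The $\gamma$-neighborhood of $I$ has volume at most
$CD\gamma$, because $d\ge2$. The bounds on the one- and two-particle densities
of $\omega$ and $\omega'$ then show that the event that $X_0,X_3$ are
admissible and one of the last two conditions fails has probability at most
$e^{CP}Dn^d\gamma$. With a large constant $C_2$, choose
\[
k=\lceil C_2P+\log(D/\delta)\rceil\,,\qquad
\gamma=\frac{\delta\,e^{-C_2P}}{Dn^d}\le\kappa\,.
\]
The complement of $\cA$ then contributes at most $\delta$ to the integral in
the lemma. Moreover
\begin{equation}
n\le A\log(D/\delta)\,,\qquad1/\gamma\le(D/\delta)^A\,.\label{eq:Sizes}
\end{equation}

On $\cA$, only particles that start within distance $n$ of $I$ ever move. By
(P2) and (P3), every $X_t$ is admissible, and these particles keep all their
gaps above $\gamma/2$. The function $\phi_y$ is $(\eta/4)$-Lipschitz in $y$,
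and $y_t$ stays at distance at least $\gamma$ from the particles of $\xi$.
Hence all speeds are at most $3D/\gamma$.

We also control the law of $X_t$. Bound the law of $\xi$ by $W\mu$, sum over
the data in (P1), and apply (P4). Then apply (\ref{eq:GNZ}), noting that $y_t$
ranges over a translate of $Q$. For each fixed $t$ and $\Psi\ge0$ this gives
\begin{equation}
\E\int_Q\ind_\cA\,\Psi(X_t)\,\de p\le We^{CPn}\,\<\Psi\>\,.\label{eq:Law}
\end{equation}

\subsection{Reduction to single hops}

Let $U$ be a union of at most $2n$ unit cubes, and let $0<h\le\kappa$. Call
$K\subseteq X_U$ {\em $h$-loose} in $X$ if all gaps of its particles exceed
$2h$. Let $X^K$ be obtained by displacing the particles of $K$ independently
and uniformly in balls of radius $h$, and let $\E_h$ denote the average over
these displacements. Set
\[
\Delta_{U,h}(X)=\sum_{K\ h\text{-loose}}\E_h\big[F(X^K)-F(X)\big]^2\,.
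\]
We claim that
\begin{equation}
\<\Delta_{U,h}\>\le e^{CPn}\,h^{-d}\,\cD(F)\,.\label{eq:Jiggle}
\end{equation}
Displace the particles of $K$ one at a time. Every move is a legal hop, made
from an admissible configuration $X^{K'}$ with $K'\subseteq K$. Since
$|X_U|\le Cn$, Cauchy--Schwarz gives
\[
\Delta_{U,h}(X)\le C^nh^{-d}\sum_{K'\subseteq X_U}
\E_h\big[\ind(X^{K'}\mbox{ admissible})\,\Gamma F(X^{K'})\big]\,.
\]
Now use (\ref{eq:Split}) in the $1$-neighborhood of $U$, translate the
positions in $K'$, and use (\ref{eq:Split}) again. The energy changes by at
most $CPn$, and the new configuration has at most $C^n$ subsets in that
neighborhood. The expectation of the last sum is thus at most
$e^{CPn}\<\Gamma F\>$. This proves (\ref{eq:Jiggle}).

Finally take $h=\gamma/20$, and divide $[0,3]$ into
$N=\lceil9D/(\gamma h)\rceil$ equal intervals. Let $[t,t']$ be one of them,
and work on $\cA$. Let $K$ be the set of particles whose positions differ in
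$X_t$ and $X_{t'}$. Each of them moves by at most $h$. In both configurations,
$K$ is $2h$-loose and lies in $U=S_{y_t}\cup S_{y_{t'}}$. This set $U$ belongs
to a list of at most $C^n$ sets that does not depend on $\xi$ or $p$.

Compare both $X_t$ and $X_{t'}$ with the random configuration $X_t^K$, formed
with radius $h$. Its law is at most $2^{d|K|}$ times the law of $X_{t'}^K$
formed with radius $2h$. Hence, on $\cA$,
\[
\big[F(X_t)-F(X_{t'})\big]^2\le C^n\sum_U
\big[\Delta_{U,h}(X_t)+\Delta_{U,2h}(X_{t'})\big]\,.
\]
Apply (\ref{eq:Law}) and (\ref{eq:Jiggle}), and sum over the intervals by
Cauchy--Schwarz:
\[
\E\int_Q\ind_\cA\,\big[F(X_0)-F(X_3)\big]^2\de p
\le N^2\,h^{-d}\,e^{CPn}\,W\,\cD(F)\,.
\]
By (\ref{eq:Sizes}), the right hand side is at most $W(D/\delta)^A\cD(F)$.
\qed

\end{document}
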